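\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\RMEL}{\mathrm{RMEL}}
\newcommand{\INJ}{\mathrm{INJ}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\E}{\mathbb{E}}

\title{Recovering a Misnamed Knowledge Base:\\
Short Bounds Suffice for Injective Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A knowledge base may be right about everything except the names of its variables. Liberatore proposed to repair such bases by the fewest renamings that make them imply a formula $A$ (the upper bound) and remain consistent with a formula $B$ (the lower bound). We ask how large the bounds must be for the repair to return the true base. For a single base on $n$ variables, with injective mistakes and corrections, an upper bound of size $O(n^4\log^3 n)$ with auxiliary variables always suffices, however large the base is. No lower bound is needed. Size $\Omega(n^2/\log n)$ can be necessary, and exponential size if $A$ is a set of clauses. If corrections may also identify variables, polynomial bounds still exist for bases on disjoint alphabets that each have an isolated model. However, some single bases can then be recovered only by bounds of size $\Omega(2^n/n^{3/2})$.
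\end{abstract}

\section{Introduction}

Sources of information may disagree because they use words differently. Liberatore~\cite{lib} built a theory of merging on this observation. Each source holds a distorted copy of a correct knowledge base, and the merger tries to undo the distortion, in the main case by renaming variables. Two formulae guide it: the result has to imply an \emph{upper bound} $A$ and to be consistent with a \emph{lower bound} $B$. Renaming or reinterpreting variables is also the basis of later merging operators~\cite{ds,sp}.

Liberatore showed that this process may miss the truth: if the bounds are trivial, a wrong name goes unnoticed. At the other extreme, taking the true base as the upper bound exposes every permutation of names that alters its meaning. But a merger that holds the true base has no use for the source. This paper is about what lies in between. \emph{How large do the bounds have to be, if the true base is to be recovered whatever names its variables were given?}

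\begin{example}
A safe has $k$ levers, each of which is up, down or halfway. A clerk knows which positions keep the alarm silent. If no lever is halfway, all must be up. Otherwise, the answer depends only on which levers are halfway, according to a long and arbitrary table. Unfortunately, for some levers the clerk has exchanged the words ``up'' and ``down''.

We may check that the clerk knows that a given position sets off the alarm. Each such check exposes at most one of the $2^k-1$ possible confusions. Yet we do not need the whole table. The clerk accepts the sentence ``when the alarm is silent and no lever is halfway, all levers are up'' only if no words have been exchanged.
\end{example}

The short sentence in this example comes from the special form of the base. An arbitrary base on $n$ variables takes $2^n$ bits to describe. It may have exponentially many renamings, each differing from it on a few models of its own. We show that a short sentence exists nevertheless. The results are as follows.

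\begin{description}
\item[injective corrections:] every base $S$ on $n$ variables has a consequence $A$ of size $O(n^4\log^3 n)$, containing auxiliary variables, such that every injective renaming of $S$ that implies $A$ is equivalent to $S$. This upper bound alone recovers $S$. The size drops to $O(n^3\log^3 n)$ if the auxiliary variables cannot be used as names (Section~\ref{inj}).

\item[arbitrary corrections:] Liberatore's operator may also give two variables the same name. Bounds of size $O(n^3\log^3 n)$ still undo all injective mistakes if the true bases have disjoint alphabets and each has a model with no other model at Hamming distance one (Section~\ref{rmel}).

\item[limits:] with injective corrections, size $\Omega(n^2/\log n)$ can be necessary, and so can exponentially many clauses if $A$ is in conjunctive normal form. With arbitrary corrections, some bases can be recovered, but only by bounds of size $\Omega(2^n/n^{3/2})$ (Section~\ref{size}).
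\end{description}

Whether merging finds the truth has been studied by Everaere, Konieczny and Marquis~\cite{ekm}. There the guarantee comes from having many independent and reliable sources, rather than from constraints. The closest earlier result we know concerns teaching sets, also called witness sets~\cite{gk,klrs}: at most $\log_2 n!$ labelled assignments distinguish $S$ from its permutations. Indeed, one repeatedly picks an assignment on which the remaining candidates disagree and keeps the smaller side; by symmetry, the last candidate can be taken to be $S$. The countermodels so found become clauses of $A$. Each model, however, requires a lower bound of its own, and the merger has only one. Teaching with examples of a single sign has also been studied~\cite{grsz}, but the safe shows that it can take exponentially many of them. We know of no earlier subexponential guarantee for our problem.

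Our main result rests on a theorem about arbitrary finite group actions, proved in Section~\ref{iso}. Its proof borrows three ideas: isolation by hashing, from Valiant and Vazirani~\cite{vv}; products of subsequences of group elements, from Erd\H{o}s and R\'enyi~\cite{er} and Babai and Szemer\'edi~\cite{bs}; and the fact that slow growth of entropy forces near invariance, familiar from random walks on groups~\cite{kv}. What we need of each is proved below.

\section{A Model of Recovery}
\label{model}

A knowledge base is a propositional formula. Its \emph{alphabet} is the set of variables occurring in it, and its \emph{size} is its number of symbols. A \emph{renaming} of $F$ is a map $\rho$ from the alphabet of $F$ to variables. We write $F[\rho]$ for the result of replacing every $x$ by $\rho(x)$ simultaneously, and $F[x/y]$ when only $x$ is replaced, by $y$. The \emph{cost} of $\rho$ is the number of variables it changes.

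A formula $F$ \emph{satisfies the bounds} $A,B$ if $F\models A$ and $F\wedge B$ is consistent. A \emph{correction} of $K_1,\ldots,K_r$ is a tuple of renamings $\tau_1,\ldots,\tau_r$, one for each base. Each sends every variable $x$ either to a variable of the bases or the bounds, or to a new variable $x'$. The cost of a correction is the sum of the costs of its renamings.

\begin{definition}
$\RMEL^{A,B}(K_1,\ldots,K_r)$ is the disjunction of the formulae
\[
K_1[\tau_1]\wedge\cdots\wedge K_r[\tau_r]
\]
over the cheapest corrections among those for which this conjunction satisfies the bounds. $\INJ^{A,B}$ is defined in the same way, except that every $\tau_i$ has to be injective.
\end{definition}

For $r=2$, the first operator is the renaming merging operator with equal likeliness of~\cite{lib}. The case $r=1$ amounts to taking $K_2=\top$. The second operator follows Section~3 of that paper, where a wrong name is replaced by one that the base does not already use.

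\begin{definition}
Let $S=S_1\wedge\cdots\wedge S_r$ be consistent. The bounds $A,B$ \emph{recover} $S_1,\ldots,S_r$ under an operator if, for all injective renamings $\sigma_1,\ldots,\sigma_r$, the result of the operator on $S_1[\sigma_1],\ldots,S_r[\sigma_r]$ is equivalent to $S$.
\end{definition}

The bounds may depend on the true bases, but not on the mistakes $\sigma_i$, whose cost is unlimited. Variables of the bounds that are not in the alphabet of $S$ are called \emph{auxiliary}. The original operator allows them, and the hardness proof in~\cite{lib} uses them.

Three simple facts will be used repeatedly.
\begin{enumerate}
\item If the bounds recover $S_1,\ldots,S_r$, then $S$ satisfies them. Indeed, $S$ is equivalent to a nonempty disjunction of formulae that do.
\item If $K_1\wedge\cdots\wedge K_r$ satisfies the bounds, it is the result of both operators, since only one correction has cost zero.
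\item If $\rho$ is injective and $S[\rho]\models S$, then $S[\rho]\equiv S$. The two formulae have equally many models over the union of their alphabets.
\end{enumerate}

\section{The Isolation Process}
\label{iso}

The countermodels of the upper bound should avoid the models of $S$ and meet those of every wrong renaming. In this section we build such a set out of simple pieces, using only the fact that permutations form a group.

Let a group $G$ with at most $2^d$ elements, $d$ a positive integer, act on a finite set $\Omega$. The \emph{translates} of $S\subseteq\Omega$ are the sets $gS$ with $g\in G$. For a sequence $\gamma=(g_1,\ldots,g_m)$ in $G$ and $e\in\{0,1\}^m$, put
\[
\gamma^e=g_m^{e_m}\cdots g_1^{e_1}.
\]
Let $q=2^{m+2}$. We write the elements of the field $\mathbb F_q$ as bit strings in a polynomial basis, and also read these strings as the integers $0,\ldots,q-1$. Padding with zeros makes $\{0,1\}^m$ a subset of the field. A \emph{filter} is a triple $(\alpha,\kappa,\theta)$ with $\alpha,\kappa\in\mathbb F_q$ and $\theta\in\{0,\ldots,q\}$. It \emph{accepts} $e$ if $\alpha e+\kappa<\theta$.

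\begin{definition}
A \emph{net} is given by a sequence $\gamma$ of length at most $2d$ and by at most $1280d$ \emph{rows} $(y,\varphi)$, where $y\in\Omega$ and $\varphi$ is a filter. A row stands for the set $\{\gamma^e y\mid \varphi\text{ accepts }e\}$, and the net stands for the union of its rows.
\end{definition}

A net has a short description, although it may contain exponentially many points. Any set of at most $1280d$ points is a net: take $\gamma$ empty and $\theta=q$. A translate of a net is a net, because $h\gamma^e y=(h\gamma h^{-1})^e(hy)$, where $\gamma$ is conjugated term by term.

We first show that a filter can avoid one set while meeting another. This is the isolation argument of~\cite{vv}.

\begin{lemma}
\label{filter}
Let $T,U\subseteq\{0,1\}^m$ be disjoint, with $T$ nonempty. There is a distribution on filters, depending only on $m$ and $|T|$, such that with probability at least $\min(|U|,|T|)/(16|T|)$ the filter accepts some element of $U$ and no element of $T$.
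\end{lemma}

\begin{proof}
Let $t=|T|$. If $|U|>t$, replace $U$ by a subset of size $t$. Choose $\alpha,\kappa$ uniformly and put $\theta=\lfloor q/(4t)\rfloor\geq1$. The strings are accepted pairwise independently, each with probability $p=\theta/q\in[1/(8t),1/(4t)]$. A given $e\in U$ is the only accepted element of $T\cup U$ with probability at least $p-2tp^2\geq p/2\geq1/(16t)$. These events are disjoint.
\end{proof}

To apply the lemma we need a region in which the points to be met are not much rarer than the points to be avoided. A random sequence $\gamma$ will provide it. Let $\beta_\gamma$ be the distribution of $\gamma^e$ for uniform $e$. Its \emph{overlap} with its translate by $g$ is
\[
\ov(\gamma,g)=\sum_{b\in G}\min\{\beta_\gamma(b),\beta_\gamma(g^{-1}b)\}.
\]

\begin{lemma}
\label{overlap}
For every nonempty $\Gamma\subseteq G$ there is $m<2d$ such that $\E\,\ov(\gamma,g)\geq1/5$, when $g$ and the $m$ terms of $\gamma$ are drawn independently and uniformly from $\Gamma$.
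\end{lemma}

\begin{proof}
Draw $g_1,g_2,\ldots$ from $\Gamma$, and let $\beta_m$ be the distribution associated with $(g_1,\ldots,g_m)$. The entropies, in bits, satisfy $H(\beta_0)=0$ and $H(\beta_{2d})\leq d$. Hence $\E[H(\beta_{m+1})-H(\beta_m)]\leq1/2$ for some $m<2d$.

Fix $\gamma=(g_1,\ldots,g_m)$ and $g=g_{m+1}$. Let $b$ have distribution $\beta_m$, let $c$ be an independent fair bit, and put $b'=g^cb$. Then
\[
H(\beta_{m+1})-H(\beta_m)=H(b')-H(b'\mid c)=1-H(c\mid b').
\]
The best guess of $c$ from $b'$ is wrong with probability $\ov(\gamma,g)/2$. By Fano's inequality, $H(c\mid b')\leq h(\ov(\gamma,g)/2)$, where $h$ is the binary entropy function. Taking expectations and using the concavity of $h$, we get
\[
h\bigl(\E\,\ov(\gamma,g)/2\bigr)\geq1/2>h(1/10).
\]
The claim follows because $h$ is increasing on $[0,1/2]$.
\end{proof}

All translates of $S$ have the same cardinality, so $|P\setminus Q|$ is a metric on them. Consequently, $\|g\|=|gS\setminus S|$ satisfies $\|g^{-1}\|=\|g\|$ and $\|gg'\|\leq\|g\|+\|g'\|$. The next lemma deals with translates that are all at about the same distance from $S$.

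\begin{lemma}
\label{round}
Let $s>0$, and let $\Gamma\subseteq G$ be a nonempty set with $s\leq\|g\|\leq2s$ for all $g\in\Gamma$. Some net is disjoint from $S$ and meets $gS$ for at least $|\Gamma|/80$ elements $g\in\Gamma$.
\end{lemma}

\begin{proof}
We first try single points. Start with $\Gamma'=\Gamma$. If some $z\notin S$ lies in $gS$ for more than a fraction $1/(20d)$ of the elements $g\in\Gamma'$, select $z$, delete those elements from $\Gamma'$, and repeat. Stop as soon as $|\Gamma'|\leq|\Gamma|/2$. This takes at most $20d$ selections, and if it happens the selected points form the required net. Otherwise we end with $|\Gamma'|>|\Gamma|/2$ and
\begin{equation}
\label{sticky}
\Pr_{g\in\Gamma'}[g^{-1}z\in S]\leq\frac1{20d}
\qquad\text{for all }z\notin S.
\end{equation}

Apply Lemma~\ref{overlap} to $\Gamma'$, and draw $\gamma$ and $g$ as stated there. Write $\beta=\beta_\gamma$ and $w_g(b)=\min\{\beta(b),\beta(g^{-1}b)\}$. For $y\notin S$ define
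\[
t(y)=\sum_{b:\,by\in S}\beta(b),\qquad
u_g(y)=\sum_{b:\,by\in gS\setminus S}\beta(b),\qquad
a_g(y)=\sum_{b:\,by\in gS\setminus S}w_g(b).
\]
Clearly $a_g(y)\leq u_g(y)$. Moreover, $by\in gS$ implies $g^{-1}by\in S$, and $w_g(b)\leq\beta(g^{-1}b)$. Therefore
\begin{equation}
\label{min}
a_g(y)\leq\min\{u_g(y),t(y)\}.
\end{equation}
Every $b$ with $\beta(b)>0$ is a product of at most $2d$ elements of $\Gamma'$, so
\begin{equation}
\label{total}
\sum_{y\notin S}t(y)=\sum_b\beta(b)\,\|b^{-1}\|\leq4ds.
\end{equation}

We now estimate the sum of the $a_g(y)$ from below. Substituting $z=by$, let
\[
\lambda(\gamma,g)=\frac1{\|g\|}\sum_{y\notin S}a_g(y)
=\frac1{\|g\|}\sum_{z\in gS\setminus S}\ \sum_{b:\,b^{-1}z\notin S}w_g(b).
\]
This number lies in $[0,1]$. Since $w_g\leq\beta$,
\[
\lambda(\gamma,g)\geq\ov(\gamma,g)
-\frac1{\|g\|}\sum_{z\in gS\setminus S}\Pr_e[(\gamma^e)^{-1}z\in S].
\]
Fix $g$ and $z\in gS\setminus S$. The point $(\gamma^e)^{-1}z$ is reached from $z$ by the independent steps $g_m^{-e_m},\ldots,g_1^{-e_1}$. By (\ref{sticky}), a step taken outside $S$ enters $S$ with probability at most $1/(20d)$. Over the choice of $\gamma$ and $e$, the final point is thus in $S$ with probability at most $m/(20d)\leq1/10$. It follows that $\E\,\lambda(\gamma,g)\geq1/5-1/10=1/10$.

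Fix $\gamma$ with $\E_g\,\lambda(\gamma,g)\geq1/10$, and call $g\in\Gamma'$ \emph{good} if $\lambda(\gamma,g)\geq1/20$. Since $\lambda\leq1$, at least a fraction $1/20$ of $\Gamma'$ is good. For good $g$ we have $\sum_{y\notin S} a_g(y)\geq s/20$. In particular, by (\ref{min}), $t$ is not identically zero.

It remains to choose the rows. Draw $y\notin S$ with probability proportional to $t(y)$. Then draw a filter from the distribution of Lemma~\ref{filter} for $T=\{e\mid\gamma^ey\in S\}$. Neither choice depends on $g$. For a good $g$, apply that lemma with $U=\{e\mid\gamma^ey\in gS\setminus S\}$. We have $|T|=2^mt(y)$ and $|U|=2^mu_g(y)$. By (\ref{min}) and (\ref{total}), the row avoids $S$ and meets $gS$ with probability at least
\[
\frac{\sum_{y\notin S}a_g(y)}{16\sum_{y\notin S}t(y)}
\geq\frac{s/20}{64ds}=\frac1{1280d}.
\]
Draw $1280d$ rows independently and discard those that meet $S$. For each good $g$, the resulting net meets $gS$ with probability greater than $1/2$. Some outcome therefore does so for at least $|\Gamma'|/40\geq|\Gamma|/80$ elements.
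\end{proof}

The translates of $S$ may lie at very different distances from it. We get around this by letting the process decide which translate survives, and moving the survivor back to $S$ at the end.

\begin{theorem}
\label{isolation}
Let a group with at most $2^d$ elements act on a finite set $\Omega$. For every $S\subseteq\Omega$, some union of at most $160d$ nets is disjoint from $S$ and meets every other translate of $S$.
\end{theorem}

\begin{proof}
We choose nets one at a time. Let $V$ be the set of translates that are disjoint from all nets chosen so far. Suppose $|V|\geq2$, and take $P,Q\in V$ at the maximum distance $\Delta$. Every member of $V$ is at distance at least $\Delta/2$ from $P$ or from $Q$. We may thus assume that at least half of $V$ is at distance between $\Delta/2$ and $\Delta$ from $P$.

Write each of these members as $gP$ for one $g$, and apply Lemma~\ref{round} to $P$ and these elements, with $s=\Delta/2$. The new net removes at least a fraction $1/160$ of $V$ and does not remove $P$.

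Initially $|V|\leq2^d$, and $V$ never becomes empty. After at most $160d$ steps it consists of a single translate $gS$. Translating all nets by $g^{-1}$ proves the claim.
\end{proof}

\section{The Injective Merging Operator}
\label{inj}

Membership in a net has a short certificate, namely a row and a string $e$. This is all an upper bound requires, because its auxiliary variables are in effect universally quantified in the test $K\models A$.

\begin{theorem}
\label{main}
Let $S$ be a formula on $n\geq2$ variables.
\begin{enumerate}
\item There is a formula $A_0$ of size $O(n^3\log^3n)$, with auxiliary variables, such that $S\models A_0$ and the following holds. If $\rho$ is injective, has no auxiliary variable in its range, and $S[\rho]\models A_0$, then $S[\rho]\equiv S$.
\item There is a formula $A$ of size $O(n^4\log^3n)$, with auxiliary variables, such that $S\models A$ and, for every injective $\rho$, $S[\rho]\models A$ implies $S[\rho]\equiv S$.
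\end{enumerate}
\end{theorem}

\begin{proof}
Let $X$ be the alphabet of $S$, and let $Y$ consist of $X$ and $n$ further variables. The permutations $\pi$ of $Y$ act on the assignments $M$ to $Y$ by $\pi M=M\circ\pi^{-1}$. The models of $S[\pi]$ form the translate by $\pi$ of the models of $S$. Put $d=\lceil\log_2(2n)!\rceil=\Theta(n\log n)$, and let $D$ be the union of nets that Theorem~\ref{isolation} gives for the set of models of $S$.

For each net we build a circuit whose inputs are $M$, the index of a row, and $e$. It performs three tasks.
\begin{itemize}
\item It looks up the row $(y,\varphi)$ in a table of $O(d)$ entries of $O(d)$ bits each.
\item It checks that $\varphi$ accepts $e$. This takes one field multiplication, one addition and one comparison on $O(d)$ bits.
\item It checks that $M=\gamma^ey$. This takes at most $2d$ layers of $O(n)$ gates, where layer $i$ applies the fixed permutation $g_i$ if $e_i=1$.
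\end{itemize}
Each task takes $O(d^2)$ gates. The disjunction of these circuits has $O(d^3)$ gates. It accepts $M$, for some value of its other inputs, exactly when $M\in D$.

Introducing a variable for each gate~\cite{tse} gives a formula $\Phi(X,Z)$ of size $O(d^3)$, where $Z$ collects all variables outside $X$, including $Y\setminus X$. An assignment to $X$ extends to a model of $\Phi$ exactly when it extends to a member of $D$. Let $A_0=\neg\Phi$. Since $D$ contains no model of $S$, and $S$ mentions only $X$, we have $S\models A_0$.

Let $\rho$ be injective with range disjoint from $Z$, and suppose $S[\rho]\not\equiv S$. Choose a permutation $\pi$ of $Y$ that agrees with $\rho$ on those $x\in X$ with $\rho(x)\in X$, and sends the rest of $X$ into $Y\setminus X$. The formulae $S[\pi]$ and $S[\rho]$ differ only in the names of their variables outside $X$. Hence $S[\pi]\not\equiv S$, and some $M\in D$ satisfies $S[\pi]$. The restriction of $M$ to $X$ extends both to a model of $S[\rho]$ and to a model of $\Phi$. These two formulae share no variable outside $X$, so their conjunction is consistent. Thus $S[\rho]\not\models A_0$, which proves the first part.

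For the second part we use a device from the hardness proof in~\cite{lib}. Take disjoint copies $Z_0,\ldots,Z_n$ of $Z$ and put $A=\bigwedge_{j=0}^n\neg\Phi(X,Z_j)$. The range of $\rho$ has $n$ elements, so it misses some $Z_j$. The first part applies to that conjunct.
\end{proof}

From now on we assume that $A_0$ and $A$ mention every variable of $S$, adding tautologies if necessary. The inverse of a mistake is then always a correction.

\begin{corollary}
\label{recover}
Every consistent base $S$ on $n\geq2$ variables is recovered under $\INJ$ by $B=\top$ and an upper bound of size $O(n^4\log^3n)$ with auxiliary variables. If mistakes and corrections cannot use the auxiliary variables, size $O(n^3\log^3n)$ suffices.
\end{corollary}

\begin{proof}
Take $A$, or $A_0$ in the second case, and let $K=S[\sigma]$. The inverse of $\sigma$ satisfies the bounds, so the result is a nonempty disjunction. Each disjunct is an injective renaming of $S$ that implies the upper bound, and is therefore equivalent to $S$.
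\end{proof}

An upper bound keeps its force when a source knows less than $S$. Call $K$ \emph{locally correct} if $S[\rho]\models K$ for some injective $\rho$. Such a base may combine wrong names with omissions, and with the mistake of particularization, which turns $F$ into $x\rightarrow F$.

\begin{corollary}
\label{sound}
Let $S$ and $A$ be as in the second part of Theorem~\ref{main}. Every locally correct base that implies $A$ is a consequence of $S$. If $K_1,\ldots,K_r$ are locally correct, and each has an injective correction that makes it imply $A$, then
\[
S\models\INJ^{A,\top}(K_1)\wedge\cdots\wedge\INJ^{A,\top}(K_r).
\]
\end{corollary}

\begin{proof}
If $S[\rho]\models K\models A$, then $S[\rho]\equiv S$, so $S\models K$. An injective renaming $\tau$ preserves local correctness: extend it injectively to the range of $\rho$, and obtain $S[\tau\circ\rho]\models K[\tau]$. Each $\INJ^{A,\top}(K_i)$ is therefore a nonempty disjunction of consequences of $S$.
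\end{proof}

This is the soundness property considered in Section~5 of~\cite{lib}: merging draws no conclusion that the truth does not support. It holds for any number of sources and one short bound, provided that each source is checked separately and knows enough to pass the check.

\section{The Renaming Merging Operator}
\label{rmel}

The operator $\RMEL$ differs from the procedure of Corollary~\ref{sound} in two ways. The first is that it checks only the conjunction of the sources. One source can then conceal the mistake of another:
\begin{eqnarray*}
S_1=x, &\qquad& K_1=x,\\
S_2=x, &\qquad& K_2=z.
\end{eqnarray*}
Suppose that $x$ satisfies the bounds, and let $z\neq x$ be a variable not occurring in $B$. Then $x\wedge z$ also satisfies them, and is returned unchanged. No bounds recover this pair, under either operator. We therefore consider true bases on disjoint alphabets. Their distorted copies may well share variables, which is the mistake of homonymy.

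The second difference is that a correction may identify variables. This can make a base stronger than the true one, and no upper bound objects to that. The lower bound can object, if the base has a suitable model.

\begin{definition}
A model of a formula, over its alphabet, is \emph{isolated} if changing the value of any one variable falsifies the formula.
\end{definition}

\begin{theorem}
\label{isolated}
Let $S_1,\ldots,S_r$ have pairwise disjoint alphabets, with $n\geq2$ variables in all, and let each have an isolated model. They are recovered under $\RMEL$ by an upper bound of size $O(n^3\log^3n)$ with auxiliary variables and a lower bound that is a conjunction of $n$ literals.
\end{theorem}

\begin{proof}
Let $S$ be the conjunction of the bases and $X$ its alphabet. The isolated models combine into an isolated model $M$ of $S$. Let $B$ be the conjunction of the literals true in $M$. Let $A$ be the conjunction of $A_0$ from Theorem~\ref{main} with the $n$ clauses that exclude the neighbours of $M$. Then $S$ satisfies the bounds, so the correction that inverts the mistakes is available.

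Since the alphabets are disjoint, any mistakes followed by any correction produce $S[\rho]$ for a single renaming $\rho$ of $X$. Suppose $S[\rho]$ satisfies the bounds, and take a model of $S[\rho]\wedge B$. If some $x\in X$ were not in the range of $\rho$, changing its value would give a model of $S[\rho]$ that violates one of the added clauses. The range thus contains $X$, so $\rho$ is a permutation of $X$. Since $S[\rho]\models A_0$, Theorem~\ref{main} gives $S[\rho]\equiv S$. Every disjunct of the result is therefore equivalent to $S$.
\end{proof}

\section{Succinctness Results}
\label{size}

We now show how far the bounds can be shortened. Both theorems of this section concern a single base, allow auxiliary variables, and place no limit on the size of $B$. They use the fact that, over a fixed alphabet of $n$ variables and up to the names of auxiliary variables, there are $2^{O(\ell\log(n+\ell))}$ formulae of size at most $\ell$.

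\begin{theorem}
\label{quadratic}
Let $n=4k+1$ with $k\geq1$. There is a base on $n$ variables for which all bounds recovering it under $\INJ$ have $A$ of size $\Omega(n^2/\log n)$. There is also one for which $A$ has at least $2^k-1$ clauses whenever it is in conjunctive normal form.
\end{theorem}

\begin{proof}
The variables are $z$ and $x_i^j,y_i^j$, for $1\leq i\leq k$ and $j=1,2$. For $u\in\mathbb F_2^k$, let $t_u^j$ be the term that sets $x_i^j=u_i$ and $y_i^j=1-u_i$ for all $i$. For a nonzero subspace $L$ of $\mathbb F_2^k$, put
\[
S_L=\bigwedge_{u\in L\setminus\{0\}}
\neg(z\wedge t_u^1)\wedge\neg(\neg z\wedge t_u^2).
\]
Suppose $A,B$ recover $S_L$. Then $S_L\wedge B$ has a model. Assume that it makes $z$ false; the other case is symmetric.

For $v\in L\setminus\{0\}$, obtain $K_v$ from $S_L$ by exchanging $x_i^1$ and $y_i^1$ whenever $v_i=1$. This changes nothing where $z$ is false, so $K_v$ is consistent with $B$. Where $z$ is true, $K_v$ excludes the terms $t_u^1$ with $u\in L\setminus\{v\}$. Hence $K_v\wedge\neg S_L\equiv z\wedge t_v^1$. As $K_v$ must not be returned unchanged, $K_v\not\models A$. Since $S_L\models A$, this gives $z\wedge t_v^1\not\models A$. For $v\notin L$, on the other hand, $z\wedge t_v^1\models S_L\models A$.

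The subspace $L$ is thus determined by $A$ and by which of the two cases holds. There are at least $2^{\lfloor k^2/4\rfloor}$ nonzero subspaces, as one sees from the graphs of linear maps $\mathbb F_2^{\lceil k/2\rceil}\to\mathbb F_2^{\lfloor k/2\rfloor}$. Counting formulae proves the first claim.

For the second, take $L=\mathbb F_2^k$. For every $v\neq0$, some clause of $A$ is falsified by a model of $z\wedge t_v^1$. Suppose one clause serves two vectors that differ in position $i$. It cannot mention $x_i^1$, so it remains false when we change the value of $x_i^1$ in one of these models. The new assignment has $z$ true and $x_i^1=y_i^1$, and so satisfies $S_L$. This contradicts $S_L\models A$.
\end{proof}

The auxiliary variables in Corollary~\ref{recover} are unlikely to be avoidable. Take one variable for each edge of a complete graph. Let the countermodels of $S$ be the graphs that consist of one cycle through all vertices, with a single exception $H_0$. For any other such cycle $H$, a permutation of the vertices turns $S$ into a base whose only new model is $H$. An upper bound without auxiliary variables that recovers $S$ with $B=\top$ must then be equivalent to $S$. Deciding whether a disjoint union of cycles is connected is complete for logarithmic space under $\mathrm{NC}^1$ reductions~\cite{cm}. Such bounds of polynomial size would therefore put logarithmic space in nonuniform $\mathrm{NC}^1$.

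Finally, the isolated model in Theorem~\ref{isolated} cannot be replaced by the mere assumption that recovery is possible.

\begin{theorem}
\label{exponential}
For every even $n\geq8$ there is a base on $n$ variables that some bounds recover under $\RMEL$, and for which all such bounds have $A$ of size $\Omega(2^n/n^{3/2})$.
\end{theorem}

\begin{proof}
Let $k=n-4$. The alphabet $X$ consists of $z,p,r,w$ and $y=(y_1,\ldots,y_k)$. Let $W$ be the set of vectors in $\{0,1\}^k$ with exactly $k/2$ ones, and fix $v\in W$. For each nonconstant $f:W\to\{0,1\}$ with $f(v)=0$, put $S_f=P\vee Q\vee U$, where
\begin{eqnarray*}
P&=&z\wedge\neg p\wedge(y\in W)\wedge(w=f(y)),\\
Q&=&z\wedge\neg r\wedge\neg w\wedge(y\in\{0,v\}),\\
U&=&z\wedge\neg r\wedge\neg p\wedge(y=0).
\end{eqnarray*}
We write an assignment as its set of true variables. Let $B_0$ be the conjunction of the $n$ literals true in the model $\{z,w\}$.

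\medskip
\noindent\emph{Existence of bounds.} We prove the following claim.
\begin{quote}
$(*)$ If $S_f[\rho]\models S_f$ and $S_f[\rho]\wedge B_0$ is consistent, then $\rho$ is a permutation of $X$ and $S_f[\rho]\equiv S_f$.
\end{quote}
Changing any variable other than $w$ in $\{z,w\}$ falsifies $S_f$. As in Theorem~\ref{isolated}, the range of $\rho$ therefore contains $X\setminus\{w\}$. Every other model of $S_f$ with $w$ true has $y\in W$ and $f(y)=1$, and ceases to be a model when $w$ is changed. So $S_f$ depends on $w$, and exactly one assignment to $X\setminus\{w\}$ satisfies it for both values of $w$.

If $\rho$ is injective, then $S_f[\rho]\equiv S_f$. The range then contains $w$ as well, and $(*)$ holds. Otherwise, the range is $X\setminus\{w\}$, and $\rho$ identifies exactly two variables $a$ and $b$. The models of $S_f[\rho]$ over $X\setminus\{w\}$ correspond bijectively to the models of $S_f$ with $a=b$. Each of the former satisfies $S_f$ for both values of $w$, so there is at most one.

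However, $S_f$ always has two models with $a=b$. If $z\in\{a,b\}$, we need two models in which the other variable is true. They are supplied by $Q$ for $p$, and by $P$ for $r$, $w$ and each $y_i$. If $z\notin\{a,b\}$, one model is $\{z\}$. A second is $\{z,w\}$ if $w\notin\{a,b\}$, and $\{z,p\}$ if $p\notin\{a,b\}$. For the pair $\{p,w\}$ it is the model of $Q$ with $y=v$ and $p$ false. This contradiction proves $(*)$.

By $(*)$, the bounds $S_f,B_0$ recover $S_f$.

\medskip
\noindent\emph{Size of bounds.} Let $A,B$ be any bounds that recover $S_f$. Call \emph{decoy} a formula $C=S_f[a/z][\pi]$, where $a\in X\setminus\{z\}$ and $\pi$ is a permutation of $X$. We show that no decoy satisfies the bounds.

Consider $S_f[\pi]$ and the formula obtained from it by exchanging $\pi(a)$ and $\pi(z)$. The first implies $\pi(z)$ and the second implies $\pi(a)$, while the only variable implied by $S_f$ is $z$. One of the two, call it $K$, is therefore not equivalent to $S_f$, and so does not satisfy the bounds. In either case $C=K[\pi(a)/\pi(z)]$. If $C$ satisfied the bounds, the result on $K$ would be a disjunction of formulae $K[\tau]$ with $\tau$ of cost one. This result is equivalent to $S_f$, so all disjuncts imply $S_f$ and one is consistent with $B_0$. By $(*)$, its renaming $\tau$ is a permutation of $X$. But no permutation changes exactly one variable.

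Now $S_f[r/z]\equiv P$ and $S_f[p/z]\equiv Q$. Both are decoys and both imply $A$, so both are inconsistent with $B$. Since $S_f$ is consistent with $B$, so is $U$. For each $u\in W$, exchanging $p$ with $w$ and permuting $y$ turns the second decoy into one equivalent to
\[
C_u=z\wedge\neg r\wedge\neg p\wedge(y\in\{0,u\}).
\]
As $U\models C_u$, this formula is consistent with $B$. Hence $C_u\not\models A$. Its only model over $X$ that falsifies $S_f$ has $y=u$ and $w\neq f(u)$. Therefore, for $c\in\{0,1\}$,
\[
z\wedge\neg r\wedge\neg p\wedge(y=u)\wedge(w=c)\models A
\quad\text{if and only if}\quad c=f(u).
\]
The upper bound thus determines $f$. There are $2^{|W|-1}-1$ choices of $f$, and $|W|=\Omega(2^n/\sqrt n)$. Counting formulae shows that for some $f$ every such $A$ has size $\Omega(2^n/n^{3/2})$.
\end{proof}

\section{Conclusions}

Fixing the names in a knowledge base can take exponentially less information than stating the base. If bases are checked one at a time and corrections are injective, one consequence of polynomial size is enough, and any locally correct base that implies it is correct. Allowing corrections to identify variables has a high price. The bases of Theorem~\ref{exponential} have polynomial bounds under $\INJ$, but under $\RMEL$ they need bounds nearly as long as their truth tables. For bases with an isolated model, a lower bound removes this price.

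Several issues remain open. We have not determined the exact degree of the polynomial: up to logarithmic factors, the worst-case size under $\INJ$ lies between $n^2$ and $n^4$, or between $n^2$ and $n^3$ if auxiliary variables cannot be used as names. Our construction starts from the true base, and we make no claim that it can be carried out efficiently. We also do not know which tuples of bases with overlapping alphabets are recovered by short bounds on their conjunction.

Other kinds of mistakes raise the same question. Theorem~\ref{isolation} holds for every finite group, so it also applies when a source confuses variables with their negations. Generalization, which drops an assumption, cannot be inverted uniquely and is not covered by our argument.

\end{document}
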